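# The Energy Cost of Delay Differentiation in Sleep–Wake Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sleep states are the usual way to save energy in wireless networks. Maatouk, Assaad and Ephremides showed that a throughput optimal CSMA scheme can give every link its own awake fraction, and proposed using this freedom to serve delay-sensitive and delay-tolerant links together. We determine how far any scheme can go in this direction. In our model, unit-length packets arrive as Poisson processes on a conflict graph. Control messages are free, but a sleeping link cannot be woken by others.

Suppose that given mean delay targets can be met when no link sleeps. We ask for a fraction $\gamma$ of the traffic, with the targets multiplied by $A/\gamma$ for some $A\ge2$. In the worst case over networks, the least energy per packet (awake time plus wake-ups) is $\Theta(1+\kappa/A)$. Here $\kappa$ is the least number such that the targets split into $\lfloor1/\gamma\rfloor$ groups, each spanning a ratio of at most $\kappa$. The constants depend only on $\gamma$, the lower bound needs targets above a constant depending on $\gamma$, and the matching scheme uses a coordinator. The cost thus has thresholds at $\gamma=1/2,1/3,\dots$. For a unit disk network with two classes of links, we also find the tradeoff with asymptotically exact constants.

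## I. Introduction

A scheduling scheme is throughput optimal if it stabilizes the queues at all arrival rates in the interior of the capacity region. Max-weight scheduling [1] has this property, and so does adaptive CSMA [2], which relies only on carrier sensing. Maatouk, Assaad and Ephremides [3] added a sleep state to adaptive CSMA. They proved that, for strictly feasible arrival rates $\lambda_k$, each link can be given any awake fraction $f_k=\lambda_k+\omega_k$ strictly between $\lambda_k$ and $1$.

They interpret $\omega_k$ as a power-delay tradeoff (PDT) parameter, to be set high for emergency traffic and low for environment monitors, and they support this reading by simulation. The natural improvement would be to turn it into a guarantee. Sensitive links would keep the delay they could have if nobody slept, tolerant links would spend little more than their transmission energy, and no throughput would be lost. We show that no scheme can offer this on all conflict graphs, and we measure the shortfall.

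Earlier limits on energy and delay have other causes. The tradeoff of Berry and Gallager [5] comes from transmit power, as does the loss that delay-sensitive users inflict on the network in [6]. The delay lower bounds of [7] hold even when all links are awake. Bedewy et al. [4] continued the study of sleep–wake carrier sensing, with the age of information on a single channel as the objective.

The closest models come from distributed computing. Chlebus et al. [8] bound the throughput of one shared channel when few stations may be on at once. They use, as we do, the fact that a sleeping station cannot see arrivals elsewhere. In the sleeping model of [9], Dufoulon et al. [10] recently proved polynomial energy lower bounds for graph problems, which rest on limited message sizes. To our knowledge, no earlier result bounds the wake-ups that a link must spend because an interfering link has a tight delay target.

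Our first contribution is an outer bound that couples throughputs, awake fractions, wake-up rates and mean delays on any conflict graph (Theorem 1). It holds even for centralized policies with perfect clocks. Our main contribution is the worst-case energy per packet for every set of sufficiently large delay targets, up to a factor depending only on the fraction of traffic carried (Theorem 2). In particular, an energy budget that does not depend on the targets guarantees no positive fraction of the traffic.

We then examine a ring of sensitive and tolerant links. Above load $1/2$, constant delay for the sensitive links forces an energy per packet linear in the network size, while below load $1/2$ a constant suffices (Theorem 3). Finally, on perfect conflict graphs that exclude a fixed such ring, constant energy and logarithmic delay are compatible at every fixed load below one (Theorem 4).

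Section II gives the model and a scheme with a coordinator. Section III proves the outer bound and the optimality of that scheme. Section IV draws the consequences for PDT assignment, and Section V concludes.

## II. System Model and Proposed Algorithm

### A. System Model

The network has $K$ links, which are the vertices of a conflict graph $G$. Two distinct non-adjacent links are *compatible*. Packets arrive at the links as independent Poisson processes of rates $\lambda_k>0$, and the queues start empty. A transmission carries one packet and occupies an interval $[s,s+1)$. Two transmissions may overlap only if their links are compatible.

The capacity region $\Lambda$ is the convex hull of the indicator vectors of the independent sets of $G$. The *load* of $\boldsymbol\lambda$ is the least $\theta$ with $\boldsymbol\lambda\in\theta\Lambda$.

Let $\mathcal F_t$ be generated by all arrivals up to time $t$ and by a random seed independent of the arrivals. A *policy* takes its decisions causally with respect to $(\mathcal F_t)$, makes finitely many in any bounded interval, and obeys two rules:

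- A link must be awake while it transmits.
- A link that falls asleep at time $\sigma$ sets an alarm in $(\sigma,\infty]$, determined by $\mathcal F_\sigma$. It sleeps during the open interval $(\sigma,\sigma')$, where $\sigma'$ is the earlier of the alarm and its own next arrival.

An awake period may have length zero, and an awake link may use the entire history of the network. A protocol that sleeps through its own arrivals fits the model once we add an instantaneous wake-up at each arrival. The sleep timers of [3] are covered in this way.

The *delay* of a packet is the time from its arrival to the end of its transmission. Let $Q_k(t)$ count the packets of link $k$ that have arrived and not finished. We define the awake fraction, the wake-up rate and the mean delay by

$$
f_k=\limsup_{T\to\infty}\frac{\mathbb E[\text{awake time of }k\text{ in }[0,T]]}{T},\qquad
\nu_k=\limsup_{T\to\infty}\frac{\mathbb E[\text{wake-ups of }k\text{ in }[0,T]]}{T},
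$$

$$
d_k=\limsup_{T\to\infty}\frac1{\lambda_kT}\,\mathbb E\int_0^TQ_k(t)\,dt .
$$

The last definition is Little's formula. If the packets of link $k$ arrive at times $a_j$ and have delays $\delta_j$, then

$$
\int_0^TQ_k(t)\,dt=\sum_{a_j\le T}\min\{\delta_j,\,T-a_j\}. \tag{1}
$$

In particular $d_k\ge1$. A policy is *stable* if every $d_k$ is finite.

We charge one unit of energy per unit of awake time and one per wake-up. Other positive prices change only the constants. The *energy per packet* of link $k$ and of the network are

$$
e_k=\frac{f_k+\nu_k}{\lambda_k},\qquad \bar e=\frac{\sum_k(f_k+\nu_k)}{\sum_k\lambda_k}\le\max_ke_k .
$$

These quantities are always normalized by the arrival rates actually offered. A stable policy has $e_k\ge1$.

We use three standard facts.

- **(F1)** If $N$ is a Poisson process of rate $\lambda$ with respect to a filtration, and $Y\ge0$ is adapted and left-continuous, then $\mathbb E\int_0^TY\,dN=\lambda\,\mathbb E\int_0^TY\,dt$ [15].
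- **(F2)** Seen from one of its points, the other points of a Poisson process have the original law (the Mecke equation [16]).
- **(F3)** Let $X_0=0$ and $X_t=(X_{t-1}+\xi_t)^+$, where the $\xi_t$ are i.i.d. with negative mean. Then $\mathbb EX_t\le\mathbb E\xi_1^2/(2|\mathbb E\xi_1|)$ for all $t$ [17].

### B. Delay Targets

Small delays may be infeasible for reasons unrelated to sleep. We therefore consider only targets that can be met without sleeping.

A *menu* is a finite set $\mathcal D\subset[1,\infty)$. An *instance* for $\mathcal D$ consists of a graph $G$, rates $\boldsymbol\lambda$ and targets $D_k\in\mathcal D$ such that some always-awake policy achieves $d_k\le D_k$ for all $k$. We call that policy the *reference*.

Let $\gamma\in(0,1]$ and $A\ge2$. A policy *$(\gamma,A)$-serves* the instance if, under the arrival rates $\gamma\boldsymbol\lambda$, it achieves $d_k\le AD_k/\gamma$ for all $k$. After a change of time unit, this means carrying the original traffic within $A$ times the targets on a channel $1/\gamma$ times faster. This is the speed augmentation comparison of [13]. The quantity we study is

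$$
E^*(\mathcal D,\gamma,A)=\sup_{\text{instances for }\mathcal D}\ \ \inf_{(\gamma,A)\text{-serving policies}}\ \ \max_ke_k .
$$

The *spread* of a set of targets is the ratio of its largest to its smallest element. Let $\kappa_L(\mathcal D)$ be the least $\kappa$ such that $\mathcal D$ splits into at most $L$ groups of spread at most $\kappa$.

### C. Proposed Scheme

The scheme applies the familiar device of grouping deadlines by scale. Let $L=\lfloor1/\gamma\rfloor$, and split $\mathcal D$ into at most $L$ groups of spread at most $\kappa_L(\mathcal D)$, numbered $g=1,2,\dots$. Each link belongs to the group of its target. Let $F_g\ge1$ be the integer part of $A-1$ times the smallest target in group $g$.

Call $\gamma t$ the *virtual time* at real time $t$. In virtual time the arrival rates are $\boldsymbol\lambda$.

- Each link reports its arrivals to a coordinator, which simulates the reference in virtual time.
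- If the simulation starts a packet of group $g$ at virtual time $s$, the real transmission starts at real time $(\lceil s\rceil+F_g-1)/\gamma+g-1$.
- While a link of group $g$ holds a packet whose starting time it does not know, it checks with the coordinator at every virtual time that is a multiple of $F_g$.
- A link sleeps except for its arrivals, checks and transmissions.

**Proposition 1.** *This scheme $(\gamma,A)$-serves every instance for $\mathcal D$, with $e_k\le5+4\kappa_L(\mathcal D)/A$ for all $k$.*

*Proof.* Each real interval $[j/\gamma,(j+1)/\gamma)$ has length at least $L$, so it holds a separate unit slot for each group. Two transmissions therefore overlap only if they have the same group and the same value of $\lceil s\rceil$. In that case they also overlap in the simulation, so their links are compatible.

The first multiple of $F_g$ at or after $s$ is at most $\lceil s\rceil+F_g-1$. Hence the link learns each starting time early enough.

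Consider a packet with virtual arrival time $a$ and virtual delay $\delta=s+1-a$. Its real transmission ends by time $(\lceil s\rceil+F_g)/\gamma$, so its real delay is at most $(\delta+F_g)/\gamma$. By (1),

$$
d_k\le(D_k+F_g)/\gamma\le AD_k/\gamma .
$$

Up to real time $T$, the packet causes at most $2+\min\{\delta,\gamma T-a\}/F_g$ checks. It also costs at most two other wake-ups and one unit of awake time. By (1) again, $e_k\le5+D_k/F_g$. Finally, $F_g$ is at least $A/4$ times the smallest target in the group, so $D_k/F_g\le4\kappa_L(\mathcal D)/A$. ∎

## III. Wake-up Based Analysis

### A. Outer Bound

For a set $B$ of links, write $f_B=\sum_{k\in B}f_k$ and $\nu_B=\sum_{k\in B}\nu_k$.

**Theorem 1.** *Order the links arbitrarily, and let $B(u)$ be the set of links that come after $u$ and are compatible with $u$. Every stable policy satisfies*

$$
\sum_u\lambda_u\Big(1-f_{B(u)}-\sqrt{2\,\nu_{B(u)}\,d_u}\Big)^+\le1. \tag{2}
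$$

The idea is that a total throughput above one requires overlapping transmissions. A packet of $u$ can overlap with one of $B(u)$ only if it finds a link of $B(u)$ awake or waits for one. The alarms of the sleeping links were set before the packet arrived, so a short wait requires frequent wake-ups.

**Remark 1.** Checking for an unpredictable event at rate $\nu$ leads to a mean wait of at least about $1/(2\nu)$. This principle is classical in inspection theory [11] and underlies the analysis of sleeping receivers [12]. What is different in (2) is that the waiting packet is not addressed to the sleeping link. The two links are coupled only by the need to reuse the channel.

**Lemma 1.** *Let $u$ be a link with $d_u<\infty$, and let $B$ be a set of other links. Call a packet of $u$ shared if some link of $B$ is awake at some moment of its transmission. Put*

$$
p=\limsup_{T\to\infty}\frac{\mathbb E[\text{number of shared packets arriving in }[0,T]]}{\lambda_uT}.
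$$

*Then $p\le f_B+\sqrt{2\nu_Bd_u}$.*

*Proof.* We may assume $\nu_B<\infty$ and $p>f_B$.

***Step 1.*** Fix $\tau>0$. For $k\in B$, let $Y_k(t)$ indicate that $k$ sleeps throughout $[t,t+\tau)$. Equivalently, $\sigma<t\le\sigma'-\tau$ for one of its sleep periods $(\sigma,\sigma')$. Let $Y=\prod_{k\in B}Y_k$.

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and by all past and future arrivals at the links of $B$. The arrivals at $u$ remain a Poisson process with respect to $(\mathcal G_t)$. By the alarm rule, the end $\sigma'$ of a sleep period of a link in $B$ is $\mathcal G_\sigma$-measurable. Hence $Y$ is adapted to $(\mathcal G_t)$, and it is left-continuous.

If $Y_k(t)=0$, then $k$ is awake at $t$ or wakes up in $(t,t+\tau)$. Therefore

$$
\int_0^T(1-Y)\,dt\le\sum_{k\in B}\Big(\text{awake time of }k\text{ in }[0,T]+\tau\cdot\text{wake-ups of }k\text{ in }[0,T+\tau]\Big).
$$

A packet that arrives at $t$ and has delay at most $\tau$ is transmitted within $[t,t+\tau)$. If it is shared, then $Y(t)=0$. By (F1), the expected number of shared packets that arrive in $[0,T]$ and have delay at most $\tau$ is at most $\lambda_uT(f_B+\nu_B\tau+o(1))$.

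***Step 2.*** Let $\lambda_uT\,q_T(\tau)$ be the expected number of packets of $u$ that arrive in $[0,T]$ and have delay greater than $\tau$. Take a sequence of times $T$ along which the limit superior $p$ is attained. Along it, Step 1 gives, for every $\tau>0$,

$$
\liminf q_T(\tau)\ge(p-f_B-\nu_B\tau)^+ .
$$

For fixed $M$, equation (1) gives

$$
\lambda_uT\int_0^Mq_T(\tau)\,d\tau=\mathbb E\sum_{a_j\le T}\min\{\delta_j,M\}\le\mathbb E\int_0^{T+M}Q_u(t)\,dt .
$$

Apply Fatou's lemma and then let $M\to\infty$. We obtain $d_u\ge\int_0^\infty(p-f_B-\nu_B\tau)^+d\tau$. Thus $\nu_B>0$ and $d_u\ge(p-f_B)^2/(2\nu_B)$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to each link $u$ with $B=B(u)$, and let $p_u\le1$ be the resulting fraction of shared packets.

If two transmissions overlap, their links are compatible and both are awake, so the packet of the earlier link in the order is shared. Unshared packets therefore never overlap one another. At most $T+\sqrt T$ of them arrive in $[0,T]$ and have delay at most $\sqrt T$.

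By (1) and stability, the expected number of packets that arrive in $[0,T]$ and have delay greater than $\sqrt T$ is at most

$$
T^{-1/2}\sum_u\mathbb E\int_0^{T+\sqrt T}Q_u(t)\,dt=O(\sqrt T).
$$

Dividing by $T$ gives $\sum_u\lambda_u(1-p_u)\le1$, and Lemma 1 yields (2). ∎

**Remark 2.** The same proof applies to i.i.d. packet lengths of mean one, such as the exponential lengths of [3], if every packet is weighted by its length in $Q_k$ and in all the counts above.

We will use (2) together with the following inequality, valid for $f,\nu\ge0$ and $d\ge1$:

$$
\big(1-f-\sqrt{2\nu d}\big)^+\ge1-\sqrt{3d(f+\nu)} . \tag{3}
$$

If $f>1$, the right side is negative. Otherwise $f\le\sqrt f$, and Cauchy–Schwarz gives $\sqrt f+\sqrt{2d\nu}\le\sqrt{(1+2d)(f+\nu)}$.

### B. Optimality Analysis

The scheme of Section II-C never lets two groups transmit together. In the worst case, no policy improves on its energy by more than a factor depending on $\gamma$.

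**Theorem 2.** *Let $\gamma\in(0,1]$ and $A\ge2$. Put*

$$
L=\lfloor1/\gamma\rfloor,\qquad \epsilon=\frac12\Big(1-\frac1{(L+1)\gamma}\Big)>0 .
$$

*For every menu with $\min\mathcal D\ge3/\epsilon$,*

$$
\max\Big\{1,\ \frac{\epsilon^3}{18(L+1)}\cdot\frac{\kappa_L(\mathcal D)}{A}\Big\}\ \le\ E^*(\mathcal D,\gamma,A)\ \le\ 5+4\,\frac{\kappa_L(\mathcal D)}{A}.
$$

*The lower bound also holds for the network average $\bar e$.*

For the lower bound we need $L+1$ classes of links with two properties. When nobody sleeps, all the classes must be able to share the same slots while meeting their targets. When wake-ups are rare, no two classes should be able to share many slots. A tree provides both properties, because each class can adapt to the choices of all faster classes while adding a new random choice of its own.

Fix $m\ge2$, $\epsilon\in(0,1/2]$ and $\theta=1-\epsilon$. Let $1=n_0,n_1,\dots,n_m$ be positive integers, each dividing the next. Take the rooted tree in which every node of depth $i-1$ has $n_i/n_{i-1}$ children, for $1\le i\le m$.

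The links of the *tree network* are the nodes other than the root. Two links are compatible exactly when one is an ancestor of the other. Each of the $n_i$ links of depth $i$ has rate $\theta/n_i$. The load is $\theta$, because each depth forms a clique and one can time-share uniformly among the paths from the root to the leaves.

**Proposition 2.** *On the tree network, some always-awake policy gives every link of depth $i$ a mean delay of at most $3n_{i-1}/\epsilon$.*

*Proof.* For each non-leaf node $w$, keep a list of the packets waiting at the children of $w$, in order of arrival. At each integer time $t\ge1$, walk from the root to a leaf as follows. If the list of the current node is nonempty, remove its oldest packet, start transmitting it, and move to its link. Otherwise move to a uniformly random child. The transmitting links lie on one path, so they are compatible.

***Step 1.*** Let $w_i(t)$ be the node of depth $i$ visited at time $t$. The sequence $(w_i(t))_{t\ge1}$ depends only on the arrivals at depths up to $i$ and on the random moves into those depths. We claim that it is i.i.d. and uniform. This is trivial for $i=0$.

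For the induction step, condition on $(w_{i-1}(t))_{t\ge1}$ and on the times at which packets enter the lists of the nodes of depth $i-1$. This determines which entry of which list, if any, is removed at each time. Since siblings have equal rates, the links of the entries of a list are still independent uniform children of its node, independently across lists. Each entry is removed at most once, and the random moves are independent. The $w_i(t)$ are therefore conditionally independent uniform children of the $w_{i-1}(t)$, which proves the claim.

***Step 2.*** Fix a node $w$ of depth $i-1$ and put $\mu=1/n_{i-1}$. Its list receives a Poisson number of packets with mean $\theta\mu$ per slot. Independently of these arrivals, it is visited at each time with probability $\mu$, independently over time.

Its length after the walk at time $t$ thus satisfies $X_t=(X_{t-1}+\xi_t)^+$, where the $\xi_t$ are i.i.d. and

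$$
\mathbb E\xi_t=-\epsilon\mu,\qquad \mathbb E\xi_t^2=\theta\mu+\theta^2\mu^2-2\theta\mu^2+\mu\le2\mu .
$$

By (F3), $\mathbb EX_t\le1/\epsilon$. The packets in transmission and those that arrived since the last integer time add at most $2\theta\mu$ to the time-average backlog of the children of $w$. By symmetry, each child has mean delay at most

$$
\frac{1/\epsilon+2\theta\mu}{\theta\mu}=\frac{n_{i-1}}{\epsilon\theta}+2\le\frac{3n_{i-1}}{\epsilon}.\qquad∎
$$

**Proposition 3.** *Let $m\ge2$, $\epsilon\in(0,1/2]$ and $\kappa\ge1$. Suppose that $D^{(1)}\ge3/\epsilon$ and $D^{(i+1)}\ge\kappa D^{(i)}$ for $1\le i<m$. There is an instance with targets $D^{(1)},\dots,D^{(m)}$ on which every $(\gamma,A)$-serving policy satisfies*

$$
m\gamma(1-\epsilon)\left(1-\sqrt{\frac{18\,A\,m\,\bar e}{\epsilon\,\kappa}}\right)\le1. \tag{4}
$$

*Proof.* For $1\le i<m$, let $n_i$ be the largest power of two not exceeding $\epsilon D^{(i+1)}/3$. Let $n_m=n_{m-1}$. Give the links of depth $i$ in the tree network the target $D^{(i)}$. By Proposition 2 this is an instance. Moreover,

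$$
n_i\ge\epsilon\kappa D^{(i)}/6\qquad(1\le i<m).
$$

Consider a $(\gamma,A)$-serving policy. Each depth has total arrival rate $\gamma\theta$, so $\sum_k(f_k+\nu_k)=m\gamma\theta\bar e$. Order the links by increasing depth. Then $B(u)$ is the set of descendants of $u$. Put $c_u=f_{B(u)}+\nu_{B(u)}$.

For the links of a fixed depth $i<m$, the sets $B(u)$ are disjoint. The average of $c_u$ over these links is therefore at most $m\gamma\theta\bar e/n_i$. By concavity, the average of $\sqrt{3d_uc_u}$ is at most

$$
\sqrt{3\cdot\frac{AD^{(i)}}{\gamma}\cdot\frac{m\gamma\theta\bar e}{n_i}}\le\sqrt{\frac{18Am\bar e}{\epsilon\kappa}} .
$$

At depth $m$ we have $c_u=0$. Substituting these bounds into (2) by means of (3) gives (4). ∎

*Proof of Theorem 2.* The upper bound is Proposition 1, and $\bar e\ge1$ for every stable policy.

Let $\kappa=\kappa_L(\mathcal D)$. Put $D^{(1)}=\min\mathcal D$, and let $D^{(i+1)}$ be the smallest element of $\mathcal D$ that is at least $\kappa D^{(i)}$. This produces at least $L+1$ terms. Otherwise at most $L$ half-open intervals $[D^{(i)},\kappa D^{(i)})$ would cover the finite set $\mathcal D$, contradicting the minimality of $\kappa$.

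Apply Proposition 3 with $m=L+1$. Since $1/(m\gamma)=1-2\epsilon$, inequality (4) gives

$$
\sqrt{\frac{18Am\bar e}{\epsilon\kappa}}\ge1-\frac{1-2\epsilon}{1-\epsilon}\ge\epsilon .
$$

Hence $\bar e\ge\epsilon^3\kappa/(18Am)$. ∎

### C. Energy Efficiency

When all links have the same target, Proposition 1 carries the full traffic with $e_k\le7$ and at most twice the target delay. Any larger cost is therefore due to differences between the targets.

The applications considered in [3] fall into three classes: emergencies, e-health and environment monitors. For targets $D^{(1)}<D^{(2)}<D^{(3)}$, Table I gives the ratio that governs Theorem 2.

| Fraction of the traffic | $\kappa_{\lfloor1/\gamma\rfloor}(\mathcal D)$ |
|---|---|
| $1/2<\gamma\le1$ | $D^{(3)}/D^{(1)}$ |
| $1/3<\gamma\le1/2$ | $\min\{D^{(2)}/D^{(1)},\ D^{(3)}/D^{(2)}\}$ |
| $0<\gamma\le1/3$ | $1$ |

*Table I: Three delay classes*

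One can also fix the energy and ask for the throughput. Let $\gamma^*(E,R,A)$ be the supremum of the $\gamma$ for which $E^*(\mathcal D,\gamma,A)\le E$ for all menus of spread at most $R$.

**Corollary 2.1.** *For $A\ge2$, $E\ge10$ and $R\ge AE$,*

$$
\frac{\ln(AE/8)}{2\ln R}\le\gamma^*(E,R,A)\le\frac{8\ln(144\,AE\ln R)}{\ln R}.
$$

*Proof.* A menu of spread at most $R$ has $\kappa_L\le R^{1/L}$. Take $L=\lceil\ln R/\ln(AE/8)\rceil$ and $\gamma=1/L$. Proposition 1 gives $e_k\le5+E/2\le E$, which proves the left inequality.

For the right inequality, let $m=\lfloor\ln R/\ln(144AE\ln R)\rfloor$. It suffices to show that $\gamma^*\le8/(m+1)$, which is trivial for $m\le1$. For $m\ge2$, put $\epsilon=1/2$, $\kappa=144AEm$ and $D^{(i)}=6\kappa^{i-1}$ for $i\le m$. Since $m\le\ln R$, this menu has spread at most $R$. If $E^*\le E$, then (4) gives $\gamma\le4/m\le8/(m+1)$. ∎

Thus $\gamma^*\to0$ as $R\to\infty$, for every fixed $E$ and $A$. The two bounds have the same order when $AE\ge\ln R$. For constant $AE$ they differ by a factor of order $\ln\ln R$, a gap that we have not closed.

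## IV. Implementation Considerations

### A. PDT Assignment

Place $2n$ transmitters at equal spacing on a circle, with an interference range slightly below its diameter. Only antipodal links are then compatible. We call this unit disk graph the *ring* $G_n$. In graph theory it is known as the cocktail party graph.

In each antipodal pair $\{u_k,v_k\}$, link $u_k$ is *sensitive* and link $v_k$ is *tolerant*. Every link has rate $\theta/n$, so the load is $\theta$. The ring is the tree network with $m=2$ and $n_1=n_2=n$. For $1/2\le\theta<1$, Proposition 2 therefore gives the sensitive links a mean delay of at most $3/(1-\theta)$ when nobody sleeps. From now on we require only that the tolerant links have finite mean delay.

**Theorem 3.** *Consider $G_n$ with these rates and $\theta\in(0,1)$.*

*(a) If a stable policy has $d_{u_k}\le d$, $f_{v_k}\le f$ and $\nu_{v_k}\le\nu$ for all $k$, then*

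$$
f+\sqrt{2\nu d}\ \ge\ 2-\frac1\theta . \tag{5}
$$

*(b) Let $0\le f\le p<1$ with $p>2-1/\theta$, and let $\nu\ge1/n$. Some stable policy has, for all $k$,*

$$
f_{v_k}\le f+\frac\theta n,\qquad \nu_{v_k}\le\nu+\frac2n,\qquad d_{u_k}\le\frac{(p-f)^2}{2\nu}+C,\qquad e_{u_k}\le4,
$$

*where $C$ depends only on $\theta$ and $p$.*

*Proof.* For (a), put the sensitive links first in Theorem 1. This gives $\theta(1-f-\sqrt{2\nu d})+\theta\le1$, which is (5). Part (b) is proved in the Appendix. ∎

Let $\theta>1/2$ and $0\le f\le2-1/\theta$. In (b), let $n\to\infty$, then $\nu\to0$, and then $p\downarrow2-1/\theta$. The two sides of (5) meet in the limit, so its constants cannot be improved.

Load $1/2$ is a threshold. For $\theta<1/2$, part (b) with $p=f=0$ and $\nu=1/n$ bounds the sensitive delay and every energy per packet independently of $n$. For $\theta>1/2$, inequalities (2) and (3) show that a sensitive delay of at most $d$ forces

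$$
\max_ke_{v_k}\ \ge\ \frac{(2-1/\theta)^2}{3\theta}\cdot\frac nd .
$$

For example, take $\theta=0.9$ and $d=10$, and suppose that the tolerant links are awake at most $1\%$ of the time. By (5), one of them must wake up on average at least once every $26$ packet times, however large $n$ is and thus however little traffic it has.

**Remark 3.** In the scheme of [3], an awake and silent link falls asleep at a rate $S$. A tolerant link with PDT parameter $\omega$ thus has $f=\theta/n+\omega$ and, counting its arrivals, $\nu\le S\omega+\theta/n$. For fixed $S$ and $\theta>1/2$, inequality (5) and Remark 2 give

$$
d=\Omega\big(\min\{1/\omega,\ n\}\big),
$$

whatever PDT parameter the sensitive links receive. The delay of the sensitive links is bounded below in terms of the parameter of the tolerant ones, and no other back-off rule can remove this dependence.

**Remark 4.** The exact geometry is not needed. Suppose that each class is a clique of total rate $\theta$, and each sensitive link is compatible with at most $b$ tolerant links. Then Theorem 1 gives (5) with $bf$ and $b\nu$ in place of $f$ and $\nu$.

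### B. Networks Without Large Rings

Rings are perfect graphs, since their complements are bipartite. Among perfect graphs, excluding one ring is enough to obtain constant energy with logarithmic delay. The proof uses the frame method of Neely, Modiano and Cheng [14].

**Theorem 4.** *Let $G$ be a perfect graph on $K$ links with no induced copy of $G_h$, and let the load be at most $1-\epsilon$ with $\epsilon\in(0,1)$. Some policy achieves, for all $k$,*

$$
e_k\le4,\qquad d_k\le3+4\epsilon^{-2}\ln(2K^{2h}).
$$

*Proof.* We use two known results. A graph on $K$ vertices with no induced $G_h$ has at most $K^{2h}$ maximal cliques [18]. In a perfect graph, a batch with $x_k$ packets at link $k$ can be sent in $\max_C\sum_{k\in C}x_k$ slots, where $C$ ranges over the maximal cliques. The latter follows from Lovász's replication lemma [19].

Cut time into frames of length $F=\lceil2\epsilon^{-2}\ln(2K^{2h})\rceil$. At the end of frame $j$, schedule its arrivals optimally in $\chi_j$ slots, to start as soon as the earlier batches have finished. A packet wakes its link at arrival, at the end of its frame and for its transmission. Hence $e_k\le4$.

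The $\chi_j$ are i.i.d., and every clique has total rate at most $1-\epsilon$. Since $(1-\epsilon)\exp(\epsilon)-1\le-\epsilon^2/2$,

$$
\mathbb E\exp\big(\epsilon(\chi_j-F)\big)\le K^{2h}\exp\big(F[(1-\epsilon)\exp(\epsilon)-1]\big)\le\tfrac12 .
$$

Batch $j$ finishes at time $(j+1)F+Z_j$, where $Z_j=\max_{1\le i\le j}\sum_{l=i}^j(\chi_l-F)$. We have $\mathbb E\exp(\epsilon Z_j)\le\sum_{i\ge1}2^{-i}=1$, so $\mathbb EZ_j\le0$ by Jensen's inequality. Adding one packet raises $\chi_j$ by at most one. By (F2), the expected delay of a packet is therefore at most $2F+1$. ∎

The theorem covers a single collision domain ($h=1$), which is the setting simulated in [3]. It also covers chordal conflict graphs ($h=2$) and primary interference in bipartite networks ($h=3$).

### C. Coordination

Our policies use a coordinator and free control messages, and we do not claim that carrier sensing alone can match them. Their role is to show that the lower bounds are tight in a model where these resources are free.

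The one resource that the model excludes is a wake-up radio. If the coordinator could wake a transmitter at no standby cost, it could run any reference with $e_k\le3$. Theorem 2 therefore also gives the worst-case energy saving of such a radio.

## V. Conclusion

We have studied how far the per-link power-delay tradeoff of [3] can be turned into a guarantee. Links that cannot be woken by others must pay, in wake-ups, for the delay targets of the links with which they share the channel. For Poisson traffic and sufficiently large targets, the worst-case energy per packet is $\Theta(1+\kappa_{\lfloor1/\gamma\rfloor}(\mathcal D)/A)$, with constants depending only on $\gamma$. On the ring, the tradeoff is asymptotically $f+\sqrt{2\nu d}=2-1/\theta$ above load $1/2$. Two questions remain open: whether the factor $\ln\ln R$ in Corollary 2.1 is necessary, and how close a scheme without message passing can come to these limits.

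## Appendix: Proof of Theorem 3(b)

Since $p>2-1/\theta$, we can choose $\beta$, depending only on $\theta$ and $p$, with

$$
\theta(1-p)<\beta<1-\theta .
$$

Put $\rho=\theta+\beta<1$ and $P=1/\nu\le n$. We first describe the policy, and then bound the delays of the two classes in turn.

***Part 1: The policy.*** Link $v_k$ is awake during closed *windows* of length $fP$ that start at the times $jP+kP/n$, $j\in\mathbb Z$. Pair $k$ issues *requests* for the channel in two ways.

- Each packet of $u_k$ triggers one request. If the packet arrives during the $(p-f)P$ time units before a window of $v_k$ starts, the request is held until that start. Otherwise it is issued at once.
- Extra requests are issued at the points of a Poisson process of rate $\beta/n$, drawn from the seed independently for each pair. Link $v_k$ wakes up at these points.

Call a request *open* if it is an extra request or is issued during a window of $v_k$. Link $v_k$ is awake whenever an open request of its pair is issued.

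The requests of all pairs are served one at a time in order of issue, each for one time unit. The starting time of a request is thus known when it is issued. During its service, $u_k$ sends the packet that triggered it, if there is one. When an open request is issued, $v_k$ assigns to it one of its unassigned packets, if it has any, and later wakes up to send that packet. Only the two links of one pair ever transmit together.

A packet of $u_k$ needs at most three wake-ups: at arrival, at issue and at transmission. Hence $e_{u_k}\le4$. Counting the windows, extra requests, arrivals and transmissions of $v_k$ gives

$$
f_{v_k}\le f+\frac\theta n,\qquad \nu_{v_k}\le\nu+\frac{\beta+2\theta}{n}\le\nu+\frac2n .
$$

***Part 2: The sensitive links.*** The mean time for which a packet's request is held is

$$
\frac1P\int_0^{(p-f)P}x\,dx=\frac{(p-f)^2}{2\nu}.
$$

The issue times are deterministic images of Poisson points. They therefore form a Poisson random measure $N$, possibly with multiple points. Its mean measure is dominated by the one obtained by extending the arrivals and extra requests to negative times.

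That larger measure is invariant under a shift by $P/n$, which permutes the pairs. It thus gives mass $\rho P/n$ to each half-open interval of length $P/n$. Since $P/n\le1$, a closed interval of length $j$ contains on average at most $\rho(j+1)$ requests.

By (F2), a request issued at time $t$ sees the other requests as a copy of $N$. Its wait before service is at most

$$
\sup_{x\ge0}\big(N[t-x,t]-x\big)\le2+\sum_{j\ge1}\big(N[t-j,t]-(j+1)\big)^+ .
$$

Each $N[t-j,t]$ is Poisson with mean at most $\rho(j+1)$, and $\rho<1$. By the Chernoff bound, the expectations of the summands decay geometrically. The expected wait is therefore at most a constant $C'$ depending only on $\rho$. The bound on $d_{u_k}$ follows with $C=C'+1$.

***Part 3: The tolerant links.*** Fix $k$. For $j\ge1$, let $O_j$ be the number of open requests of pair $k$ in $(jP,(j+1)P]$, and let $V_j$ be the number of arrivals at $v_k$ in that interval. These are independent Poisson variables, and by the choice of $\beta$,

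$$
\mathbb EO_j=\frac{(\theta p+\beta)P}{n}>\frac{\theta P}{n}=\mathbb EV_j .
$$

Let $U_j$ be the number of unassigned packets of $v_k$ at time $jP$. Then $U_{j+1}\le(U_j-O_j)^++V_j$. Consequently $X_j=(U_j-O_j)^+$ satisfies

$$
X_{j+1}\le(X_j+V_j-O_{j+1})^+ .
$$

Thus $X_j$ is at most $X_1$ plus a recursion of the form in (F3), and $\mathbb EX_j$ is bounded in $j$. The expected number of unassigned packets is therefore bounded over time.

Each assigned packet that is still present corresponds to a distinct unfinished request. By Part 2, the time average of the expected number of unfinished requests is finite. Hence $d_{v_k}<\infty$, and the policy is stable. ∎
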